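# Kullback-Leibler Consistency of Dirichlet Location-scale Mixtures of Normals in Density Estimation and Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tokdar (2006) gave conditions under which a possibly heavy tailed density lies in the Kullback-Leibler support of a Dirichlet location-scale mixture of normals, and deduced weak posterior consistency. We show that the posterior is in fact consistent in Kullback-Leibler divergence. On the real line, for every base measure, the posterior expected divergence from the true density tends to zero, almost surely and in mean, if and only if that density is in the Kullback-Leibler support. A multivariate version covers normal-inverse Wishart base measures. For these standard priors we also show that the predictive density is Kullback-Leibler consistent exactly when the true density has finite entropy and a finite logarithmic moment.

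*AMS (2000) subject classification.* Primary 62G07, 62G20.

*Keywords and phrases.* Posterior consistency, Kullback-Leibler divergence, Dirichlet process, location-scale mixtures, predictive density.

## 1 Introduction

A Dirichlet location-scale mixture of normals (Ferguson, 1983, Lo, 1984) is the random density

$$f(x)=(\phi*P)(x)=\int\phi_z(x)\,dP(z),\qquad P\sim Dir(\alpha G_0),\tag{1.1}$$

where $\phi_z$ is the normal density with mean and variance $z=(\theta,\sigma^2)$, $\alpha>0$, and $G_0$ is a probability measure. Let $\Pi$ be the law of $f$ and put $K(f_0,f)=\int f_0\log(f_0/f)$. A density $f_0$ is in the Kullback-Leibler (KL) support of the prior, written $f_0\in KL(\Pi)$, if $\Pi(K(f_0,f)<\epsilon)>0$ for all $\epsilon>0$. By Schwartz (1965), the posterior is then weakly consistent at $f_0$.

Extending Ghosal et al. (1999), the main theorem of Tokdar (2006, Theorem 3.3) gives $f_0\in KL(\Pi)$ when $f_0$ has finite entropy and a fractional moment matched to the tails of $G_0$. That paper obtains $L_1$ consistency under additional sieve conditions. Later work has covered other kernels (Wu and Ghosal, 2008), other sieves (Ghosal and van der Vaart, 2017, Ch. 7) and multivariate location-scale mixtures (Canale and De Blasi, 2017). For location mixtures with conditionally conjugate priors, Bariletto and Walker (2026) recently showed that KL support and a logarithmic moment suffice for Hellinger consistency.

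In all these results the hypothesis concerns $K$, but the conclusion is in a weaker topology. The difference matters for prediction, since $K(f_0,f)$ is the excess logarithmic loss of $f$ on a new observation. For general priors, KL support does not even give $L_1$ consistency (Barron et al., 1999), and the classical bound on predictive KL risk controls only Cesàro averages (Barron, 1987). One can pass from Hellinger distance to $K$ at the price of a logarithmic factor (Wong and Shen, 1995), but this needs a rate of convergence. No rate holds even for all bounded densities on $[0,1]$ (Devroye, 1983). The recent KL bounds of Ghosh et al. (2026) concern maximum likelihood when the truth is itself a normal location mixture.

Our main result, Theorem 3.2, is that on the real line, for every $\alpha$, $G_0$ and $f_0$,

$$f_0\in KL(\Pi)\iff\int K(f_0,f)\,d\Pi(f\mid X_1,\dots,X_n)\to0\ \text{ almost surely and in mean.}$$

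Thus the weak consistency in Tokdar's theorem can be replaced by KL consistency with no further assumption, and the hypothesis $f_0\in KL(\Pi)$ cannot be weakened. Theorem 4.1 extends this to $\mathbb R^d$ under two mild tail conditions. Theorem 5.1 shows that, for the usual base measures, the predictive density is KL consistent if and only if $\int f_0\log_+f_0<\infty$ and $\int f_0\log(1+|x|)<\infty$. This class includes densities with no moment of positive order, which lie outside the KL support.

Section 2 fixes notation and collects standard tools. Sections 3 to 5 contain the theorems and their proofs. The supporting lemmas are proved in the appendix.

## 2 Preliminaries

Except in Section 3.2, we work on $\mathbb R^d$ with $z=(\theta,\Sigma)$. The observations $X_1,X_2,\dots$ are independent with density $f_0$ and distribution $F_0$. Probability and expectation under this law are $\Pr_0$ and $E_0$, and $F_n$ is the empirical distribution. For functions, $\|\cdot\|$ is the $L_1$ norm.

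**Consistency in divergence.** A sequence of nonnegative statistics $Y_n$ is *negligible* if $Y_n\to0$ almost surely and $E_0Y_n\to0$. It is enough that, for each $\epsilon>0$ and all large $n$, $Y_n$ be at most $\epsilon$ plus a negligible sequence. We say that $\Pi$ achieves *KL consistency* at $f_0$ if the posterior expectation of $K(f_0,f)$ is negligible.

For a positive function $u$, let $K_+(u)=\int f_0\log_+(f_0/u)$. If $u$ is a density, the inequality $\log y\le y-1$ and Pinsker's inequality give

$$K(f_0,u)\le K_+(u)\le K(f_0,u)+\{K(f_0,u)/2\}^{1/2}.\tag{2.1}$$

**The Dirichlet process.** The following facts can be found in Ghosal and van der Vaart (2017, Ch. 4 and 5). The stick-breaking form of (1.1) is $f=\sum_jw_j\phi_{\zeta_j}$, where $w_j=V_j\rho_{j-1}$ and $\rho_j=\prod_{i\le j}(1-V_i)$. The variables $V_j\sim Beta(1,\alpha)$ and $\zeta_j\sim G_0$ are independent, and $j^{-1}\log\rho_j\to-1/\alpha$ almost surely.

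Let $Q$ be the joint law under which $P\sim Dir(\alpha G_0)$, the latent variables $Z_1,\dots,Z_n$ are a sample from $P$, and $X_i\sim\phi_{Z_i}$ independently. The marginal density $m_n$ of $(X_1,\dots,X_n)$ is positive and almost everywhere finite. We write $E_n$ for posterior expectation, that is, $Q$-expectation given $X_1,\dots,X_n$, evaluated at the observed data. Put

$$m=\phi*G_0,\qquad\hat f_n=E_nf,\qquad\hat G=\frac1n\sum_{i=1}^n\delta_{Z_i},\qquad g=\phi*\hat G.$$

Let $z_1,\dots,z_{N_n}$ be the distinct latent values, with multiplicities $n_j$, and let $N_n(S)$ count those lying in a set $S$. Given the latent variables and the data, $f$ is distributed as

$$W_0f'+\sum_{j=1}^{N_n}W_j\phi_{z_j},\tag{2.2}$$

where $W\sim Dirichlet(\alpha,n_1,\dots,n_{N_n})$ and $f'\sim\Pi$ are independent.

**Uniform deviations.** Let $\mathcal A_k$ be the class of sets $\{\sum_{l=1}^kc_lI_{C_l}>0\}$, where the $c_l$ are real and each $C_l$ is a box or an ellipsoid. Let $S_k(n)$ be its shatter coefficient. By Sauer's lemma, each $C_l$ has at most $(n+1)^v$ traces on $n$ points, with $v$ depending only on $d$. Once these traces are fixed, the coefficients produce at most $(n+1)^k$ sets. This is the count of Baum and Haussler (1989), and it gives $\log(4S_k(2n))\le C_dk\log n$ for $n\ge2$, $k\ge1$.

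For a sample from any distribution $F$, let $\Delta=\sup_{A\in\mathcal A_k}|F_n(A)-F(A)|$. Such suprema over Borel parametrized classes are universally measurable. We use three classical inequalities:

$$E\Delta\le3\{\log(2S_k(n))/n\}^{1/2},\qquad Ee^{\lambda n(\Delta-E\Delta)}\le e^{\lambda^2n/8}$$

(Devroye and Lugosi, 2001, Ch. 2 and 3), and

$$\Pr\{F(A)-F_n(A)>\epsilon F(A)^{1/2}\text{ for some }A\in\mathcal A_k\}\le4S_k(2n)e^{-n\epsilon^2/4}$$

(Anthony and Shawe-Taylor, 1993). For $\lambda,y>0$ they yield

$$Ee^{\lambda n\Delta}\le\exp\{3\lambda(C_dnk\log n)^{1/2}+\lambda^2n/8\},\tag{2.3}$$

$$\Pr\Big\{\sup_{A\in\mathcal A_k}n(F(A)-2F_n(A))>4(C_dk\log n+y)\Big\}\le e^{-y}.\tag{2.4}$$

## 3 Density Estimation: Kullback-Leibler Consistency

### 3.1. A general criterion

Let $R_n=m_n(X_1,\dots,X_n)/\prod_if_0(X_i)$. We isolate the following consequence of KL support because Section 5 needs it outside the support.

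**Assumption A.** The sequence $n^{-1}\log_+(1/R_n)$ is negligible.

Under this assumption, exponential bounds under $Q$ pass to the posterior. The principle is familiar from Barron et al. (1999) and Kleijn (2021). The order $n/\log n$ for the number of components also underlies the sieve of Shen et al. (2013).

**Lemma 3.1.** *Suppose Assumption A holds.*

(a) *If $\lambda_n\ge0$ and sets $S_n$ satisfy $e^{\lambda_n}G_0(S_n)=O(\sqrt n)$, then $n^{-1}\lambda_nE_nN_n(S_n)$ is negligible. In particular, $n^{-1}(\log n)E_nN_n$ is negligible.*

(b) *Let $\xi_n=\xi_n(\hat G,X_1,\dots,X_n)$ satisfy $\int e^{\xi_n(\hat G,x)}\prod_ig(x_i)\,dx\le1$ for every value of $\hat G$. Then $n^{-1}E_n(\xi_n)_+$ is negligible.*

**Lemma 3.2.** *Under Assumption A, $E_n\|g-f_0\|$ is negligible.*

Both lemmas are proved in the appendix. To go from $L_1$ distance to divergence we must control the sets on which $g$ is much smaller than $f_0$. We do so separately for each order of magnitude of $\log(f_0/g)$. Let $T=\{1,2,4,8,\dots\}$, $T_n=\{t\in T:t\le\log n\}$ and

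$$B_t(z)=\{x:(x-\theta)^\top\Sigma^{-1}(x-\theta)\le4t\}.$$

Markov's inequality shows that $\phi_z$ has mass at most $2^{d/2}e^{-t}$ outside $B_t(z)$. We repeatedly use the bound $\sum_{t\in T,\,t\le y}t\le2y$ for $y\ge0$.

**Theorem 3.1.** *Suppose Assumption A holds. Suppose there are a constant $b\ge1$, nonrandom functions $s_t\ge0$, and sets $D_{n,t}(z)$ depending measurably on $z$, for $t\in T$, such that:*

1. *$\int s_t\le be^{t/2}$ and $\sum_{t\in T}tF_0(f_0>e^ts_t)<\infty$.*
2. *$B_t(z)\subset D_{n,t}(z)\subset B_{bt}(z)$.*
3. *With*
$$g_t=\sum_{j=1}^{N_n}\frac{n_j}n(\det\Sigma_j)^{-1/2}I_{D_{n,t}(z_j)},\qquad A_t=\{g_t<e^{-t}s_t\},$$
*the sequence $E_n\sum_{t\in T_n}t\,(F_0(A_t)-8F_n(A_t))_+$ is negligible.*

*Then the following hold.*

(a) *If $K(f_0,m)<\infty$, then $K(f_0,\hat f_n)$ is negligible.*

(b) *If $\int K(f_0,f)\,d\Pi(f)<\infty$, then $\Pi$ achieves KL consistency at $f_0$.*

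**Proof.** Let $\ell=\log_+(f_0/g)$. We first show that

$$E_n\int f_0\min(\ell,4\log n)\quad\text{is negligible.}\tag{3.1}$$

Since $\phi_z\le(\det\Sigma)^{-1/2}$, the first inclusion in condition 2 gives $\int(g-g_t)_+\le2^{d/2}e^{-t}$. Hence

$$\int_{A_t}g\le(b+2^{d/2})e^{-t/2}.\tag{3.2}$$

The second inclusion gives $g\ge(2\pi)^{-d/2}e^{-2bt}g_t\ge e^{-(2b+d)t}g_t$. With $a=2b+d+2>4$, it follows that

$$\{\ell>at\}\subset A_t\cup\{f_0>e^ts_t\}.\tag{3.3}$$

Fix $M\in T$. The intervals $[t,2t)$ with $t\in T_n$, $t\ge M$, cover $[M,\log n]$. Therefore

$$\min(\ell,a\log n)\le\min(\ell,aM)+a\sum_{t\in T_n,\,t\ge M}tI_{\{\ell>at\}}.$$

Also $\min(\ell,aM)\le2aM(1-e^{-\ell})$ and $\int f_0(1-e^{-\ell})=\|g-f_0\|/2$. Put $h=\sum_{t\in T_n,\,t\ge M}tI_{A_t}$. By (3.3),

$$\int f_0\min(\ell,4\log n)\le aM\|g-f_0\|+a\int h\,dF_0+a\sum_{t\in T,\,t\ge M}tF_0(f_0>e^ts_t).\tag{3.4}$$

At each point, $h$ is at most twice its largest summand. So (3.2) gives

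$$\int ge^{h/8}\le1+\delta_M,\qquad\delta_M=(b+2^{d/2})\sum_{t\in T,\,t\ge M}e^{-t/4}.$$

The function $h$ is determined by $\hat G$, so Lemma 3.1(b) applies to $\xi_n=\sum_ih(X_i)/8-n\delta_M$. Thus $E_n\int h\,dF_n$ is at most $8\delta_M$ plus a negligible sequence. By condition 3, $E_n\int h\,dF_0$ is at most $64\delta_M$ plus a negligible sequence. Now (3.1) follows from (3.4), Lemma 3.2 and condition 1, on taking $M$ large.

For a density $v$, put $\bar f_v=(\alpha v+ng)/(\alpha+n)$ and $\ell_v=\log_+(f_0/v)$. As soon as $1+n/\alpha\le n^2$,

$$\log(f_0/\bar f_v)\le\min(\ell+\alpha/n,\ \ell_v+2\log n).$$

Separating the cases $\ell_v\le2\log n$ and $\ell_v>2\log n$, we get

$$K(f_0,\bar f_v)\le\frac\alpha n+\int f_0\min(\ell,4\log n)+2\int f_0\,\ell_vI_{\{\ell_v>2\log n\}}.\tag{3.5}$$

By (2.2), $\hat f_n=E_n\bar f_m$. Part (a) follows from convexity of $K(f_0,\cdot)$, (3.1), (3.5) and dominated convergence.

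For part (b), fix the latent variables and $f'$ in (2.2), and write $\bar f=\bar f_{f'}$. Put $(a_0,p_0)=(\alpha,f')$ and $(a_j,p_j)=(n_j,\phi_{z_j})$ for $j\ge1$. The functions $\pi_j=a_jp_j/\{(\alpha+n)\bar f\}$ sum to one, so concavity gives

$$\log\frac f{\bar f}\ge\sum_j\pi_j\log\frac{(\alpha+n)W_j}{a_j}.$$

The digamma function satisfies $\log y-1/y\le\psi(y)\le\log y$, and $E\log W_j=\psi(a_j)-\psi(\alpha+n)$. Hence the $j$th logarithm on the right has mean at least $-1/a_j$. Moreover,

$$\sum_j\frac{\pi_j}{a_j}\le1+\frac1\alpha,\qquad\int\bar f\sum_j\frac{\pi_j}{a_j}=\frac{N_n+1}{\alpha+n}.$$

Averaging over $W$ therefore gives

$$E_WK(f_0,f)\le K(f_0,\bar f)+\Big(1+\frac1\alpha\Big)\Big(\|g-f_0\|+\frac{2\alpha}n\Big)+\frac{N_n+1}n.\tag{3.6}$$

Fubini's theorem applies because $|\log(f/\bar f)|\le\max_j|\log\{(\alpha+n)W_j/a_j\}|$.

Finally, apply (3.5) with $v=f'$ and take posterior expectations in (3.6). The law of $f'$ is $\Pi$ whatever the data, and $\int K_+(f')\,d\Pi(f')<\infty$ by (2.1). So the last term of (3.5) contributes a nonrandom sequence tending to zero. The other terms are negligible by (3.1) and Lemmas 3.1 and 3.2. □

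### 3.2. Dirichlet mixtures on the line

Two more lemmas, proved in the appendix, let us verify the criterion from KL support alone. The first holds in every dimension.

**Lemma 3.3.** *If $f_0\in KL(\Pi)$, then Assumption A holds and $\int K(f_0,f)\,d\Pi(f)<\infty$.*

Now let $d=1$. A *dyadic interval* is a set $[i2^j,(i+1)2^j)$ with $i,j\in\mathbb Z$.

**Lemma 3.4.** *For each interval $J$ and each $n$ there is a statistic $u_{n,J}\ge0$, with $\Pr_0(u_{n,J}>y)\le e^{-y}$ for $y\ge0$, such that*

$$nF_0(J\setminus U)\le8\{nF_n(J\setminus U)+11k+1+u_{n,J}\}$$

*simultaneously for all $k\ge0$ and all unions $U$ of at most $k$ dyadic intervals.*

**Remark 3.1.** It is essential that $k$ carries no logarithmic factor. Condition 3 of Theorem 3.1 multiplies the error by $\log n$, and Lemma 3.1 gives only $o(n/\log n)$ components. For arbitrary intervals the lemma is false, since they can cover the sample while omitting its largest spacings. The proof counts subtrees, as in the analysis of dyadic decision trees (Scott and Nowak, 2006). A similar use of sharp counts to reduce logarithmic factors occurs in geometric set cover (Varadarajan, 2010).

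**Theorem 3.2.** *Let $d=1$, let $\alpha>0$, and let $G_0$ be any probability measure on $\mathbb R\times\mathbb R^+$. For any density $f_0$, the following are equivalent.*

1. *$f_0\in KL(\Pi)$.*
2. *For every $\epsilon>0$, $\Pi(K(f_0,f)<\epsilon\mid X_1,\dots,X_n)\to1$ almost surely.*
3. *$\int K(f_0,f)\,d\Pi(f\mid X_1,\dots,X_n)\to0$ almost surely and in mean.*

*When they hold, $K(f_0,\hat f_n)\to0$ almost surely and in mean.*

**Remark 3.2.** Statement 1 is the conclusion of Theorem 3.3 of Tokdar (2006), so statements 2 and 3 hold wherever that theorem applies. An example is the Cauchy density with the normal-inverse gamma base measure of Remark 3.4 of that paper. By Pinsker's inequality, statement 2 implies $L_1$ consistency. The sieve conditions of that paper's Theorem 4.2 are therefore not needed for a Dirichlet process.

**Proof of Theorem 3.2.** Statement 3 implies statement 2 by Markov's inequality, and implies the last assertion by convexity. Statement 2 implies statement 1 because the posterior is absolutely continuous with respect to the prior. Assume statement 1. By Lemma 3.3, it suffices to verify conditions 1 to 3 of Theorem 3.1. We take $b=25$.

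*Condition 1.* Fix one realization $r=\sum_jw_j\phi_{\zeta_j}$ of the prior such that $K(f_0,r)<\infty$ and $\rho_j\le Ce^{-cj}$ for some $C$ and $c\in(0,1]$. Let $\tau_j$ be the standard deviation of $\phi_{\zeta_j}$ and put

$$s_t=\sum_{j\le t}w_j\tau_j^{-1}I_{B_t(\zeta_j)},$$

with the right endpoint of each interval removed. Then $\int s_t\le4\sqrt t\le25e^{t/2}$, and

$$\int(r-s_t)_+\le\rho_t+\sqrt2e^{-t}\le C'e^{-ct}.$$

At a point where $e^ts_t<f_0\le e^{ct/4}r$, we have $s_t<r/2$, and so $f_0\le2e^{ct/4}(r-s_t)$. Thus

$$F_0(f_0>e^ts_t)\le F_0(\log(f_0/r)>ct/4)+2C'e^{-3ct/4}.$$

After multiplication by $t$ this is summable over $T$, because $K_+(r)<\infty$.

*Condition 2.* The interval $B_t(z)$ has length $4\sigma\sqrt t$. It meets at most two of the dyadic intervals whose length lies in $[4\sigma\sqrt t,8\sigma\sqrt t)$. Let $D_{n,t}(z)$ be the union of those it meets. Every point of this union is within $10\sigma\sqrt t$ of $\theta$, so $D_{n,t}(z)\subset B_{25t}(z)$.

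*Condition 3.* The function $g_t$ is a positive combination of the indicators of a family $\mathcal D_t$ of at most $2N_n$ dyadic intervals. For $y>0$, the set $\{g_t\ge y\}$ is a union of members of $\mathcal D_t$. Indeed, the members containing a given point $x$ are nested, so $g_t\ge g_t(x)$ on the smallest of them. Keeping only the maximal members of the union, we may take it to be disjoint.

The set $\{s_t>0\}$ contains $A_t$. It splits into a nonrandom family $\mathcal J_t$ of at most $2t$ disjoint intervals, on each of which $s_t$ is constant. For $J\in\mathcal J_t$, let $k_J$ count the members of $\mathcal D_t$ contained in $J$, so that $\sum_Jk_J\le2N_n$. Among disjoint intervals meeting $J$, at most two are not contained in $J$. Hence $A_t\cap J=J\setminus U$ for a union $U$ of at most $k_J+2$ dyadic intervals. Lemma 3.4 gives

$$n\{F_0(A_t)-8F_n(A_t)\}\le176N_n+8\sum_{J\in\mathcal J_t}(23+u_{n,J}).$$

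Consequently,

$$\sum_{t\in T_n}t\,(F_0(A_t)-8F_n(A_t))_+\le\frac{352N_n\log n}n+\frac{8\log n}n\sum_{t\in T_n}\sum_{J\in\mathcal J_t}(23+u_{n,J}).$$

The first term has negligible posterior expectation by Lemma 3.1(a). The second depends only on the data and has at most $4\log n$ summands. Its second moment is therefore $O(n^{-2}\log^4n)$. This is summable in $n$, so the second term is negligible as well. □

## 4 Density Estimation: Multivariate Mixtures

A thin ellipsoid cannot be replaced by a bounded number of dyadic cubes, so the last proof does not carry over to $d\ge2$. Instead we ask that very narrow kernels be rare under $G_0$. Let $\lambda_{\min}(\Sigma)$ be the smallest eigenvalue of $\Sigma$.

**Assumption B.** For some $c>0$ and all small $s>0$, $G_0(\lambda_{\min}(\Sigma)<s)\le\exp\{-c(\log s)^2\}$.

This implies that $(\det\Sigma)^{-1}$ has moments of all positive orders under $G_0$. The relevant condition on the true density is

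$$\int f_0\log_+f_0<\infty\qquad\text{and}\qquad\int f_0(x)\log(1+|x|)\,dx<\infty.\tag{4.1}$$

**Lemma 4.1.** *Under Assumptions A and B and (4.1), conditions 1 to 3 of Theorem 3.1 can be satisfied.*

**Proof.** Take $b=3^d$, and let $s_t$ be the indicator of the cube $C_t=[-e^{t/(4d)},e^{t/(4d)})^d$. Then $\int s_t=2^de^{t/4}$ and

$$F_0(f_0>e^ts_t)\le F_0(\log f_0>t)+F_0(\log|x|\ge t/(4d)).$$

So condition 1 follows from (4.1).

Let $\delta_n=n^{-1/(4d)}$ and $S_n=\{z:\lambda_{\min}(\Sigma)<\delta_n^2\}$. Partition $\mathbb R^d$ into a grid of cubes of side $\delta_n$. For $z\in S_n$, put $D_{n,t}(z)=B_t(z)$. For $z\notin S_n$, let $D_{n,t}(z)$ be the union of the grid cubes meeting $B_t(z)$. On this union $|\Sigma^{-1/2}(x-\theta)|\le2\sqrt t+\sqrt d$, which gives condition 2.

For $t\le\log n$, the grid cuts $C_t$ into at most $4^d\sqrt n$ boxes. On each box, $s_t$ and the terms of $g_t$ with $z_j\notin S_n$ are constant. Hence $A_t\in\mathcal A_k$ with $k=N_n(S_n)+\lceil4^d\sqrt n\rceil$.

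Apply (2.4) with $y+k$ in place of $y$ and sum over $k\ge1$. This gives a statistic $u_n\ge0$, with $\Pr_0(u_n>y)\le e^{-y}$, such that

$$n(F_0(A)-2F_n(A))\le4(C_dk\log n+k+u_n)\qquad\text{for all }k\ge1,\ A\in\mathcal A_k.$$

The sum in condition 3 is therefore at most a constant times

$$n^{-1}(\log n)^2\{N_n(S_n)+\sqrt n+u_n\}.$$

By Assumption B, Lemma 3.1(a) applies with $\lambda_n=c(\log n)^2/(4d^2)$. So this bound has negligible posterior expectation. □

**Theorem 4.1.** *Let $d\ge1$. Suppose Assumption B holds and $\int f_0(x)\log(1+|x|)\,dx<\infty$. Then statements 1 to 3 of Theorem 3.2 are equivalent.*

**Proof.** Only the implication from 1 to 3 needs an argument. By Lemma 3.3 and convexity, $K(f_0,m)<\infty$. Assumption B makes $m$ bounded, so $\int f_0\log_+f_0<\infty$. Now apply Lemmas 3.3 and 4.1 and Theorem 3.1(b). □

**Remark 4.1.** Canale and De Blasi (2017, Theorem 2) prove $L_1$ consistency under four tail conditions on $G_0$, at densities in the KL support that have more than two moments and satisfy some regularity conditions. Their condition on $\lambda_{\min}(\Sigma)$ implies Assumption B. Theorem 4.1 thus gives KL consistency at these densities without their other three tail conditions. We do not know whether the two hypotheses of Theorem 4.1 can be removed when $d\ge2$.

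## 5 Predictive Consistency

The predictive density can be KL consistent even when the posterior is not. For the usual base measures, the next theorem determines exactly when it is. Here $\|\Sigma\|$ denotes the operator norm.

**Theorem 5.1.** *Let $d\ge1$. Suppose $G_0$ has full support and satisfies Assumption B, and that for some $c_0,\beta,\gamma>0$:*

1. *$G_0(|\theta|\le s,\ \text{all eigenvalues of }\Sigma\text{ lie in }[s^2,4s^2])\ge c_0s^{-\beta}$ for all $s\ge1$.*
2. *$\int(|\theta|^\gamma+\|\Sigma\|^\gamma)\,dG_0<\infty$.*

*If $f_0$ satisfies (4.1), then $K(f_0,\hat f_n)\to0$ almost surely and in mean. Otherwise $K(f_0,\hat f_n)=\infty$ for every $n$.*

**Remark 5.1.** The hypotheses hold when $\Sigma^{-1}$ is Wishart with any $\nu>d-1$ degrees of freedom, and $\theta$ is either $N(\theta_0,\xi\Sigma)$ given $\Sigma$, with $\xi>0$, or an independent nondegenerate normal. For $d=1$ these are all the normal-inverse gamma base measures. Assumption B holds because the trace of $\Sigma^{-1}$ has an exponential moment. Rescaling the Wishart density shows that the eigenvalue event in condition 1 has probability at least a constant times $s^{-d\nu}$. On that event the conditional probability of $|\theta|\le s$ is bounded away from zero. Condition 2 holds for small $\gamma$ because the diagonal entries of $\Sigma$ are inverse gamma.

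**Remark 5.2.** The class (4.1) is strictly larger than $KL(\Pi)$. By condition 2 and the Borel-Cantelli lemma, the mean and covariance of $\phi_{\zeta_j}$ are almost surely $O(j^{1/\gamma})$. For $0<\eta<\min(\gamma,1)$ this gives $\int e^{|x|^\eta}\phi_{\zeta_j}=e^{o(j)}$. The weights decay exponentially, so $\int e^{|x|^\eta}f<\infty$ almost surely. The entropy inequality

$$\int f_0h\le K(f_0,f)+\log\int e^hf,\qquad h\ge0,\tag{5.1}$$

then shows that $K(f_0,f)=\infty$ almost surely unless $\int|x|^\eta f_0<\infty$. For example, take $f_0(x)\propto(e+|x|)^{-1}\{\log(e+|x|)\}^{-3}$ on the line. For every $n$, almost every posterior draw has infinite divergence from $f_0$, and yet $K(f_0,\hat f_n)\to0$.

Since Lemma 3.3 is not available for such densities, we use the following substitute, proved in the appendix.

**Lemma 5.1.** *If $G_0$ has full support and satisfies condition 1 of Theorem 5.1, then (4.1) implies Assumption A.*

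**Proof of Theorem 5.1.** Denote the set in condition 1 by $\Gamma_s$. With $\kappa=(8\pi)^{-d/2}e^{-2}$,

$$\phi_z(x)\ge\kappa s^{-d}\qquad\text{for }z\in\Gamma_s,\ |x|\le s.\tag{5.2}$$

Taking $s=1+|x|$ gives $m(x)\ge c_0\kappa(1+|x|)^{-\beta-d}$. So (4.1) implies $K(f_0,m)<\infty$. Convergence now follows from Lemmas 5.1 and 4.1 and Theorem 3.1(a).

For the converse, write $\hat f_n=\phi*G_n$, where $G_n=(\alpha G_0+nE_n\hat G)/(\alpha+n)$. The posterior density of $(Z_1,\dots,Z_n)$ with respect to its prior law is at most a data-dependent constant times the product of the $n$ factors $(\det\Sigma)^{-1/2}$. Each $Z_i$ has prior law $G_0$, so this density is square integrable by Assumption B and Hölder's inequality. By the Cauchy-Schwarz inequality, every function in $L_2(G_0)$ is then $G_n$-integrable.

Applying this to $(\det\Sigma)^{-1/2}$ and to $\int(1+|x|)^{\gamma/2}\phi_z(x)\,dx$, we see that $\hat f_n$ is bounded and $\int(1+|x|)^{\gamma/2}\hat f_n<\infty$. Suppose $K(f_0,\hat f_n)<\infty$. Boundedness gives the first half of (4.1). Inequality (5.1), with $f=\hat f_n$ and $h=(\gamma/2)\log(1+|x|)$, gives the second half. (Nguyen, 2026, uses (5.1) in the same way for finite mixtures.) □

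## Appendix: Proofs

**Proof of Lemma 3.1.** Let $\chi_n$ be any function of the latent variables and the data with $c_n:=1+E_Qe^{\chi_n}=e^{o(n)}$. We claim that $n^{-1}E_n(\chi_n)_+$ is negligible. The statistic $Y_n=R_nE_ne^{(\chi_n)_+}/c_n$ satisfies

$$E_0Y_n\le E_Qe^{(\chi_n)_+}/c_n\le1.$$

Hence $\Pr_0(\log_+Y_n>y)\le e^{-y}$, and $n^{-1}\log_+Y_n$ is negligible. Jensen's inequality gives

$$E_n(\chi_n)_+\le\log c_n+\log_+Y_n+\log_+(1/R_n),$$

which proves the claim.

(a) Generate the $Z_i$ by the Pólya urn. Then $N_n(S_n)$ is at most the number of fresh draws from $G_0$ that land in $S_n$. This number is a sum of independent Bernoulli variables with means $\alpha G_0(S_n)/(\alpha+i-1)$. Thus

$$\log E_Qe^{\lambda_nN_n(S_n)}\le e^{\lambda_n}G_0(S_n)(1+\alpha+\alpha\log n)=o(n),$$

and the claim applies. For the special case, take $S_n$ to be the whole space and $\lambda_n=\frac12\log n$.

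(b) By exchangeability, given $\hat G$ the vector $(Z_1,\dots,Z_n)$ is a uniformly random arrangement of its values. This is also the law of a sample from $\hat G$ conditioned to have empirical distribution $\hat G$. The conditioning event has probability at least $(n+1)^{-N_n}$ (Cover and Thomas, 2006, Theorem 11.1.4). So the $Q$-density of the data given $\hat G$ is at most $(n+1)^{N_n}\prod_ig(x_i)$. Apply the claim to $\chi_n=\xi_n-N_n\log(n+1)$ and use part (a). □

**Proof of Lemma 3.2.** Fix $\epsilon>0$. There is an integer $L$ such that $f_0$ and every normal density are within $L_1$ distance $\epsilon$ of a density that is a combination of at most $L$ indicators of boxes or ellipsoids. For normal densities, approximate the standard normal using concentric balls and apply an affine map. Let $\tilde f_0$ and $\tilde g$ be the resulting approximations of $f_0$ and $g$. The second uses at most $LN_n$ indicators.

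Let $k=\lfloor\epsilon^2n/(9C_d\log n)\rfloor$ with $n$ large, and put $\Delta(p)=\sup_{A\in\mathcal A_k}|F_n(A)-\int_Ap|$. If $2LN_n\le k$, then $A=\{\tilde g>\tilde f_0\}$ belongs to $\mathcal A_k$, and

$$\|g-f_0\|\le4\epsilon+2\int_A(g-f_0)\le4\epsilon+2\Delta(g)+2\Delta(f_0).$$

By (2.3), $\exp\{\epsilon n(\Delta(p)-2\epsilon)\}$ has mean at most one when the data are a sample from $p$. Hence $(\Delta(f_0)-2\epsilon)_+$ is negligible, and by Lemma 3.1(b) so is $E_n(\Delta(g)-2\epsilon)_+$. The posterior probability that $2LN_n>k$ is at most $2LE_nN_n/k$, which is negligible by Lemma 3.1(a). As $\|g-f_0\|\le2$, we conclude that $E_n\|g-f_0\|$ is at most $12\epsilon$ plus a negligible sequence. □

**Proof of Lemma 3.3.** Assumption A follows by Schwartz's argument. By (2.1), the set $\Omega=\{f:K_+(f)<\epsilon\}$ has positive prior mass. Let $h(x)$ be the prior mean of $\log_+(f_0(x)/f(x))$ given $\Omega$. Then $\int f_0h\le\epsilon$, and Jensen's inequality gives

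$$\log_+(1/R_n)\le-\log\Pi(\Omega)+\sum_{i=1}^nh(X_i).\tag{A.1}$$

The law of large numbers holds almost surely and in mean, and $\epsilon$ is arbitrary. This gives Assumption A.

For integrability we use the identity of Cifarelli and Regazzini (1990). If $m(x)<\infty$, which holds for almost every $x$, then for $s>0$,

$$\int\Big(1+\frac{f(x)}s\Big)^{-\alpha}d\Pi(f)=e^{-\alpha L_x(s)},\qquad L_x(s)=\int\log\Big(1+\frac{\phi_z(x)}s\Big)dG_0(z).\tag{A.2}$$

The function $L_x$ decreases continuously and strictly from $\infty$ to $0$. Define $q(x)$ by $L_x(q(x))=1$. Since $L_x(s)\le m(x)/s$, we have $q\le m$. Taking $s=q(x)$ in (A.2) gives

$$\Pi(f(x)\le3q(x))\ge e^{-\alpha}-4^{-\alpha}=:2p>0.$$

A finite permutation of the independent, identically distributed pairs $(V_j,\zeta_j)$ changes only finitely many positive weights. It thus multiplies $f$ by a function bounded away from zero and infinity. By the Hewitt-Savage law, the event $\{K_+(f)<\infty\}$ has probability zero or one, and by hypothesis the probability is one. Choose $M$ with $\Pi(K_+(f)\le M)\ge1-p$. Fubini's theorem gives

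$$M\ge\int_{\{K_+(f)\le M\}}K_+(f)\,d\Pi(f)\ge p\,K_+(3q).$$

So $K_+(3q)<\infty$. The positive function $D=\log(3m/q)$ satisfies

$$D\le\log9+\log_+(m/f_0)+\log_+(f_0/(3q)),$$

and $\int f_0\log_+(m/f_0)\le1$. Hence $\int f_0D<\infty$.

For fixed $x$, the function $y\mapsto L_x(3m(x)e^{-y})$ is convex. It is at most $1/2$ at $y=0$ and equals $1$ at $y=D(x)$. It is therefore at least $y/(2D(x))$ for $y\ge D(x)$. For such $y$, (A.2) and Markov's inequality give

$$\Pi(f(x)\le3m(x)e^{-y})\le2^\alpha e^{-\alpha y/(2D(x))}.$$

So $\log_+(3m(x)/f(x))$ has prior mean at most $(1+2^{\alpha+1}/\alpha)D(x)$. Since $q\le m$,

$$\int K_+(f)\,d\Pi(f)\le K_+(3q)+(1+2^{\alpha+1}/\alpha)\int f_0D<\infty.\qquad\square$$

**Proof of Lemma 3.4.** If $nF_0(J)\le8$, take $u_{n,J}=0$. Otherwise let $M$ be the largest integer with $8M<nF_0(J)$. Choose $-\infty=y_0<y_1<\dots<y_M<\infty$ so that the cells $C_i=(y_{i-1},y_i]$ satisfy $nF_0(J\cap C_i)=8$. Then $nF_0(J\cap(y_M,\infty))\le8$.

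Let $Y=\{y_1,\dots,y_M\}$. Call $Y$, and each nonempty intersection of $Y$ with a dyadic interval, a *node*. Any two nodes are nested or disjoint, and every singleton is a node. A node with at least two points is the disjoint union of two smaller nodes. To see this, bisect the smallest dyadic interval containing it, or split it at zero if no dyadic interval contains it. The nodes therefore form a full binary tree with root $Y$.

A partition $\mathcal P$ of $Y$ into $p$ nodes is the set of leaves of a full binary subtree containing the root. The number of such partitions is at most the $(p-1)$th Catalan number, hence at most $4^{p-1}$.

Consider all pairs $(\mathcal P,S)$, where $S$ is a set of indices $i$ with $\{y_i\}\in\mathcal P$. Let $\nu(S)$ be the number of observations in $J\cap\bigcup_{i\in S}C_i$. It is binomial with mean $8|S|$, so

$$E_0e^{-\nu(S)}\le e^{-8(1-1/e)|S|}\le e^{-4|S|}.$$

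Define

$$u_{n,J}=\log_+\sum_{(\mathcal P,S)}\exp\{4|S|-\nu(S)-3|\mathcal P|\}.$$

The sum has mean at most $\sum_{p\ge1}4^{p-1}2^pe^{-3p}<1$, which gives the stated tail bound. For every pair,

$$4|S|\le\nu(S)+3|\mathcal P|+u_{n,J}.\tag{A.3}$$

Now let $U$ be a union of at most $k$ dyadic intervals, which we may take to be disjoint. Let $S=\{i:C_i\cap U=\emptyset\}$. A cell that meets both $U$ and its complement contains an endpoint of one of the intervals, so there are at most $2k$ such cells. Hence

$$nF_0(J\setminus U)\le8(|S|+2k+1),\qquad|Y\setminus U|\le|S|+2k.\tag{A.4}$$

Let $\mathcal P$ consist of the singletons of $Y\setminus U$ and the nonempty intersections of $Y$ with the intervals forming $U$. Then $(\mathcal P,S)$ is one of the pairs above, $|\mathcal P|\le|S|+3k$, and $\nu(S)\le nF_n(J\setminus U)$. So (A.3) gives

$$|S|\le nF_n(J\setminus U)+9k+u_{n,J}.$$

Substituting this in (A.4) proves the lemma. □

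**Proof of Lemma 5.1.** Let $u(x)=\kappa(e+|x|)^{-2(d+1)}$, with $\kappa$ as in (5.2). By (4.1), $K_+(u)<\infty$. We first show that, for some constant $C$,

$$\Pi(f(x)\ge u(x)\text{ for all }|x|\le y)\ge(e+y)^{-C},\qquad y\ge0.\tag{A.5}$$

Put $r_j=\exp(2^j)$, and let $j(y)$ be the least $j\ge1$ with $y\le r_j$. Then $r_{j(y)}\le(e+y)^2$. Consider the event that $V_j\in[1/3,2/3]$ and $\zeta_j\in\Gamma_{r_j}$ for all $j\le j(y)$. For some $c_1>0$ its probability is at least $\prod_{j\le j(y)}c_1r_j^{-\beta}\ge(e+y)^{-C}$. On this event, if $|x|\le y$ and $j=j(|x|)$, then (5.2) gives

$$f(x)\ge3^{-j}\kappa r_j^{-d}\ge\kappa r_j^{-d-1}\ge u(x).$$

This proves (A.5).

Fix $\epsilon>0$ and choose $\delta\in(0,1/2)$ with $-\log(1-2\delta)<\epsilon$. There is a $\tau>0$ such that

$$K_+((1-2\delta)p+\delta u)<\epsilon\qquad\text{for every density }p\text{ with }\|p-f_0\|<\tau.$$

Otherwise there would be a sequence of violating densities converging to $f_0$ almost everywhere. This contradicts dominated convergence, with dominating function $f_0\log_+(f_0/(\delta u))$.

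Finite normal mixtures are $L_1$ dense among densities. Choose one within distance $\tau/2$ of $f_0$, with $L$ components, say. Write

$$f=H+\rho_Lf',\qquad H=\sum_{j\le L}w_j\phi_{\zeta_j},$$

where $f'\sim\Pi$ is independent of $(H,\rho_L)$. The map $z\mapsto\phi_z$ is $L_1$ continuous and $G_0$ has full support. Also $(w_1,\dots,w_L)$ has a positive density on $\{w_j>0,\ \sum_{j\le L}w_j<1\}$. Hence the event

$$\Omega=\{\delta<\rho_L<2\delta,\ \|H/(1-\rho_L)-f_0\|<\tau\}$$

has positive probability, and $K_+(H+\rho_Lu)<\epsilon$ on $\Omega$.

Let $h$ be the conditional mean of $\log_+\{f_0/(H+\rho_Lu)\}$ given $\Omega$, so that $\int f_0h\le\epsilon$. Restrict the prior integral defining $R_n$ to $\Omega$ and to the event that $f'\ge u$ on $\{|x|\le\max_i|X_i|\}$. By (A.5), independence and Jensen's inequality, as in (A.1),

$$\log_+(1/R_n)\le-\log\Pr(\Omega)+C\max_{i\le n}\log(e+|X_i|)+\sum_{i=1}^nh(X_i).$$

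Since $\log(e+|X_1|)$ is integrable, $n^{-1}\max_{i\le n}\log(e+|X_i|)$ is negligible. By the law of large numbers, $n^{-1}\sum_ih(X_i)$ is at most $\epsilon$ plus a negligible sequence. As $\epsilon$ is arbitrary, Assumption A holds. □
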